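# Sharp losses of the path method for isoperimetry and transport inequalities on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang and Wu used random paths to bound the generalized Cheeger constant and the transportation-information constant of a reversible Markov process. We show that, for the simple random walk with the graph metric on at most $n$ vertices, their optimized bounds lose in the worst case factors of exact order $n^{2/3}$ and $n^{4/5}$. No estimate that is stable under a bounded thinning of the edges does better, because the two constants themselves can jump by these factors. In the same setting we find the exact losses on trees, edge-transitive graphs and vertex-transitive graphs, and we give two other estimates whose losses are $O(\log n)$ and $O(\log^3 n)$.

**MSC 2010:** 60E15; 05C81; 39B72.

**Keywords:** path method; isoperimetry; transport inequality; bounded perturbation.

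## 1. Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and $m=|E|$ oriented edges. Consider a nearest-neighbor Markov process on $G$ with rates $q$ and reversible law $\mu$. For $e=(x,y)\in E$, put $Q(e)=\mu(x)q(x,y)$ and $D_ef=f(y)-f(x)$. The Dirichlet form is $\mathcal E(f,g)=\frac12\sum_{e}D_ef\,D_eg\,Q(e)$.

Fix a metric $\rho$ on $V$, with Wasserstein distance $W_1$. The *generalized Cheeger constant* $c_{\rm I}$ and the *transportation-information constant* $c_{\rm G}$ are the best constants in
$$W_1(f\mu,\mu)\le \frac{c_{\rm I}}2\sum_{e\in E}|D_ef|\,Q(e),\qquad W_1(f\mu,\mu)^2\le 2c_{\rm G}\,\mathcal E(\sqrt f,\sqrt f),$$
where $f$ runs over probability densities. By Guillin *et al.* [7], $c_{\rm G}$ governs the Gaussian concentration of time averages of Lipschitz functions.

Let $X,Y$ be independent with law $\mu$, and let $\gamma_{xy}$ be random paths without circles from $x$ to $y$, independent of $(X,Y)$. For a symmetric positive function $w$ on $E$, write $|\gamma|_w=\sum_{e\in\gamma}w(e)$. Ma, Wang and Wu [14, Theorems 3.5 and 3.1] proved that
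$$c_{\rm I}\le\kappa:=\inf_\gamma\max_{e\in E}\frac{\mathbb E\big[1_{e\in\gamma_{XY}}\,\rho(X,Y)\big]}{Q(e)},$$
$$c_{\rm G}\le K:=\inf_{\gamma,w}\max_{e\in E}\frac{\mathbb E\big[1_{e\in\gamma_{XY}}\,\rho(X,Y)^2\,|\gamma_{XY}|_w\big]}{Q(e)w(e)}.$$

The path method goes back to Jerrum and Sinclair [9] and to Diaconis and Stroock [4], and its accuracy for the classical constants is known. In the worst case it loses a factor of order $\log n$ for the Cheeger constant (Leighton and Rao [11], Sinclair [17]) and $\log^2n$ for the Poincaré constant (Kahale [10]). These results describe $\kappa$ and $K$ for the discrete metric. For the graph metric, Liu, Ma and Wu [12] showed that $\kappa=c_{\rm I}$ on trees, and [14] gives further examples in which the bounds have the right order. Fathi and Shu [5] obtain inequalities of both kinds from curvature. We know of no earlier determination of the worst-case loss for the graph metric.

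Our aim is to find this loss. **Except in Section 3.2, the process is generated by the Laplacian $\Delta$ and $\rho$ is the graph metric.** Thus $q(x,y)=1/d_x$, $\mu(x)=d_x/m$ and $Q\equiv1/m$, where $d_x$ is the degree of $x$. Over graphs with at most $n$ vertices, the largest ratios have the following orders.

| class | $\kappa/c_{\rm I}$ | $K/c_{\rm G}$ |
|---|---|---|
| all graphs | $n^{2/3}$ | $n^{4/5}$ |
| vertex-transitive graphs | $n^{1/3}$ | $n^{2/5}$ |
| trees | $1$ (by [12]) | $n^{1/4}$ |
| edge-transitive or distance-transitive graphs | $\log n$ | $\log^2n$ |

The first row is also a barrier for comparison methods. The Poincaré and log-Sobolev constants are stable under bounded perturbations [3, 8]. So is the constant in Talagrand's inequality [6], and so is the validity of the quadratic transportation-information inequality for diffusions [13]. We show that $c_{\rm I}$ and $c_{\rm G}$ can instead grow by factors of order $n^{2/3}$ and $n^{4/5}$ under a bounded thinning of the edges. Among estimates stable under such thinnings, those of [14] therefore have the smallest possible worst-case loss.

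Section 2 treats general graphs. Section 3 contains the barrier and two estimates that get past it. Section 4 deals with trees and symmetric graphs. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 2. The loss on general graphs

### 2.1. Test functions, length functions

We handle both inequalities at once. Let $p\in\{1,2\}$, and put $(c_1,\kappa_1)=(c_{\rm I},\kappa)$ and $(c_2,\kappa_2)=(c_{\rm G},K)$. Let $E^0$ be the set of non-oriented edges, and set
$$S_p(f)=\sum_{e\in E^0}|D_ef|^p,\qquad a_p=c_p/m.$$
By Kantorovich–Rubinstein duality, $a_p$ is the best constant in
$$|{\rm Cov}_\mu(f^p,g)|^p\le p\,a_p\,\mu(f^p)^{p-1}S_p(f),\qquad f\ge0,\quad \|g\|_{\rm Lip}\le1. \tag{2.1}$$
If $f\ge0$ vanishes outside a nonempty set $A$, the choice $g=\rho(\cdot,A)$ gives
$$\big(\mathbb E\rho(Y,A)\big)^p\,\mu(f^p)\le 2a_p\,S_p(f). \tag{2.2}$$
In particular $f=1_{\{x\}}$ yields
$$\big(\mathbb E\rho(x,Y)\big)^p\le 2c_p. \tag{2.3}$$
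Note that $\mathbb E\rho(x,Y)\ge1/2$, since $\mu(x)\le1/2$. We also record the Cauchy–Schwarz bound
$$S_1(f^2)^2\le 2m\,\mu(f^2)\,S_2(f). \tag{2.4}$$

For $\ell:E^0\to[0,\infty)$, let $\rho_\ell$ be the associated shortest-path pseudometric. Closed balls for $\rho$ and $\rho_\ell$ are denoted by $B(x,r)$ and $B_\ell(x,r)$. Define
$$M_p=\max\Big\{\mathbb E\big[\rho(X,Y)^p\rho_\ell(X,Y)^p\big]:\ \sum_{e\in E^0}\ell(e)^p=1\Big\}.$$
The next lemma is the flow duality of [17, 10], with the weight $\rho^p$ inserted.

**Lemma 2.1.** *We have $\frac m2M_p\le\kappa_p\le mM_p$. Moreover, $M_p$ is attained by some $\ell$ that is invariant under the automorphisms of $G$.*

*Proof.* For the lower bound, use $\rho_\ell(x,y)\le\sum_{e\in\gamma_{xy}}\ell(e)$ if $p=1$, and $\rho_\ell(x,y)^2\le|\gamma_{xy}|_w\sum_{e\in\gamma_{xy}}\ell(e)^2/w(e)$ if $p=2$. Multiply by $\rho(x,y)^p$ and take expectations. The factor $2$ comes from the two orientations.

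For the upper bound, let $u=\ell^p$, a point of the simplex. The function
$$F(\gamma,u)=\mathbb E\big[\rho(X,Y)^p|\gamma_{XY}|_\ell^p\big]$$
is linear in the law of $\gamma$. It is concave in $u$, because $\sqrt{u(e)u(e')}$ is concave. Since $\max_u\min_\gamma F=M_p$, the minimax theorem gives random paths with $F(\gamma,u)\le M_p$ for all $u$.

If $p=1$, take for $u$ a point mass. If $p=2$, the nonnegative symmetric matrix $A(e,e')=\mathbb E[\rho(X,Y)^21_{e,e'\in\gamma_{XY}}]$, indexed by $E^0$, has norm at most $M_2$. For $\lambda>M_2$, the vector $w=\sum_{j\ge0}(A/\lambda)^j\mathbf 1$ is positive and satisfies $Aw\le\lambda w$. Hence $K\le m\lambda$.

Finally, $\min_\gamma F(\gamma,u)$ is concave and invariant in $u$, so a maximizer may be averaged over the automorphism group. ∎

### 2.2. The worst case

**Theorem 2.2.** *For the Laplacian and the graph metric, the maxima over connected graphs with at most $n$ vertices satisfy*
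$$\max\frac{\kappa}{c_{\rm I}}\asymp n^{2/3},\qquad \max\frac{K}{c_{\rm G}}\asymp n^{4/5}.$$

The upper bounds rest on two moment inequalities, to which we shall apply Hölder's inequality.

**Lemma 2.3.** *On every graph, $\mathbb E\rho(X,Y)^{2p+1}\lesssim a_pn^2$.*

**Lemma 2.4.** *Let $q=p(2p+1)/(p+1)$. If $\sum_{E^0}\ell^p=1$, then $\mathbb E\rho_\ell(X,Y)^q\lesssim a_p$.*

The exact exponents require that neither lemma lose a logarithm. We use the iteration that derives volume bounds from Faber–Krahn inequalities (see Carron [2]), around a vertex selected by a Vitali argument.

**Lemma 2.5.** *For any $\ell\ge0$ and any probability $\sigma$ on $V$, there is a vertex $o$ with $\sigma(B_\ell(o,r))\le\mu(B_\ell(o,2r))$ for all $r\ge0$.*

*Proof.* Otherwise each $x$ has a radius $r_x$ at which the inequality fails. Pick $x$ with $r_x$ largest, discard $B_\ell(x,2r_x)$, and repeat among the remaining vertices. The selected balls $B_\ell(x,r_x)$ are disjoint and their doubles cover $V$. Summing the failed inequalities gives $1<1$. ∎

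*Proof of Lemma 2.3.* Apply Lemma 2.5 with $\ell\equiv1$ and $\sigma$ uniform. Write $B_r=B(o,r)$ and $L=\mathbb E\rho(o,Y)$. Let $n_i$ be the number of vertices at distance $i$ from $o$. For an integer $r\ge1$, put $N_r=n_r+\dots+n_{2r}$.

Let $J$ be the set of $i\in\{r,\dots,2r-1\}$ with $n_i+n_{i+1}\le4N_r/r$. Then $|J|\ge r/2$. For $i\in J$, at most $4N_r^2/r^2$ edges join the spheres of radii $i$ and $i+1$. The function
$$\chi_r(x)=|\{i\in J: i<\rho(o,x)\}|/|J|$$
vanishes on $B_r$, equals $1$ where $\rho(o,\cdot)\ge2r$, and satisfies
$$S_p(\chi_r)\le 8N_r^2/r^{p+1}. \tag{2.5}$$

We claim that $\varepsilon:=a_pn^2/L^{2p+1}>2^{-24}$. By (2.3),
$$a_pn^2\ge L^pn^2/(2m). \tag{2.6}$$
Since $m\le n^2$, this proves the claim when $L<2$. Suppose now that $L\ge2$ and $\varepsilon\le2^{-24}$. Let $t$ be the largest integer with $4^t\le L/2$. For $r=4^j$ with $0\le j<t$, we have $\mathbb E\rho(Y,B_{4r})\ge L/2$. So (2.2) for $1-\chi_{2r}$, together with (2.5), gives
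$$\sigma(B_r)\le\mu(B_{2r})\le \frac{8a_pn^2}{L^pr^{p+1}}\,\sigma(B_{4r})^2\le 8\varepsilon\,(L/r)^3\,\sigma(B_{4r})^2.$$
The numbers $v_j=(L/4^j)^3\sigma(B_{4^j})$ therefore satisfy $v_j\le2^{15}\varepsilon\, v_{j+1}^2$ and $v_t\le2^9$. By downward induction, $v_0\le2^9$. Lemma 2.5 at $r=0$ says that $1/n\le d_o/m$, so
$$m/n^2\le d_o/n\le\sigma(B_1)\le 2^9L^{-3}.$$
Now (2.6) gives $a_pn^2\ge2^{-10}L^{p+3}\ge2^{-10}L^{2p+1}$, a contradiction. The claim follows.

It remains to control the tail. Let $r\ge2L$ be a power of $2$ with $B_r\ne V$. Then $\mathbb E\rho(Y,V\setminus B_r)\ge r/2$, and (2.2) for $\chi_r$ gives
$$r^{2p+1}\mu\big(\rho(o,\cdot)\ge2r\big)\le64\,a_pN_r^2.$$
The sum of $N_r$ over these radii is at most $2n$. Hence
$$\mathbb E\rho(o,Y)^{2p+1}\lesssim L^{2p+1}+a_pn^2\lesssim a_pn^2,$$
and the triangle inequality finishes the proof. ∎

*Proof of Lemma 2.4.* We first show that, if $f\ge0$ and $\mu(f>0)\le1/2$, then for all $t>0$,
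$$\mu(f\ge t)\lesssim a_p\min(s,s^3),\qquad\text{where } s=S_p(f)/t^p. \tag{2.7}$$
We may assume that $t=1$ and $\max f\ge1$. Let $R\ge1$ be the graph distance between $\{f>1/2\}$ and $\{f=0\}$. Inequality (2.2) for $(f-1/2)_+$ gives $\mu(f\ge1)\lesssim a_ps/R^p$. Hölder's inequality along a shortest path gives $2^{-p}\le R^{p-1}s$. For both values of $p$ it follows that $R^{-p}\le\min(1,16s^2)$, which proves (2.7).

Apply Lemma 2.5 with $\sigma(x)=\frac12\sum_{e\in E^0:\,e\ni x}\ell(e)^p$, and now write $B_r=B_\ell(o,r)$. Let $\delta$ be the least radius with $\mu(B_\delta)\ge1/2$. For $0<r<\delta/2$, the function $f=(2r-\rho_\ell(o,\cdot))_+$ is admissible in (2.7). It is at least $r$ on $B_r$, and $S_p(f)\le2\sigma(B_{2r})\le2\mu(B_{4r})$. With $\alpha=q/p\in(1,3)$, we obtain
$$\mu(B_r)\lesssim a_p\,r^{-q}\mu(B_{4r})^\alpha .$$

If $\delta>0$, the numbers $v_j=4^{jq/(\alpha-1)}\mu(B_{4^{-j}\delta})$ thus satisfy $v_0\le1$ and $v_{j+1}\le Ca_p\delta^{-q}v_j^\alpha$, with $C$ universal. They are unbounded because $\mu(o)>0$. This forces $\delta^q\le Ca_p$, which also holds if $\delta=0$.

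Finally, apply (2.7) to $f=(\rho_\ell(o,\cdot)-\delta)_+$, for which $S_p(f)\le1$. Since $p<q<3p$,
$$\mu(f^q)\lesssim a_p\int_0^\infty t^{q-1}\min(t^{-p},t^{-3p})\,dt\lesssim a_p.$$
We conclude with $\rho_\ell(x,y)\le2\delta+f(x)+f(y)$. ∎

### 2.3. Two weakly joined copies of a graph

The path bounds match the two sides of a bottleneck independently, and so pay the typical distance between two vertices. Optimal transport pays much less when the two sides run close to each other. The extremal graphs exploit this difference.

Take two copies $H^+,H^-$ of a connected graph of diameter at most $L$. Let $x^*$ be the twin of $x$ in the other copy. Form $G$ by adding some edges $\{x,x^*\}$, at least one, which we call *rungs*. Let $\bar f$ be the conditional expectation of $f$ under $\mu$ given the copy, and put $\eta=\mathbb E\rho(X,X^*)$.

**Lemma 2.6.** *Suppose that $\mu(|f-\bar f|^p)\le P\,S_p(f)$ and $\mu(|f-\mu(f)|^p)\le P'S_p(f)$ for all $f$. Then $a_p\lesssim L^pP+\eta^pP'$.*

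*Proof.* In (2.1), normalize $\mu(f^p)=1$ and $\mu(g)=0$. Then $|g-\bar g|\le L$. Also $|\bar g|\le\eta$, because $x\mapsto x^*$ preserves $\mu$. We have
$${\rm Cov}_\mu(f^p,g)=\mu\big((f^p-(\bar f)^p)(g-\bar g)\big)+\mu\big((f^p-\mu(f)^p)\,\bar g\big).$$
Now use $\mu(|f^p-h^p|)\le p\|f-h\|_p$, valid when $\|f\|_p,\|h\|_p\le1$. ∎

**Example 2.7.** Let $s\ge2$ be even, and put
$$L=s^2,\qquad b=s^{2p-1},\qquad N=Lb=s^{2p+1}.$$
Each copy $H^\pm$ consists of layers $V_0^\pm,\dots,V_L^\pm$. The two end layers have $N$ vertices each, and the inner layers have $b$ each. Two vertices of a copy are adjacent when their layers are equal or consecutive. There are two rungs, one in layer $0$ and one in layer $L$. Then $G$ has at most $6N$ vertices, $m\asymp N^2$, and each end layer has mass $\gtrsim1$.

Take $\ell^p=1/2$ on the rungs and $\ell=0$ elsewhere. This gives
$$M_p\ge\tfrac12L^p\mu(V_0^+)\mu(V_L^-)\gtrsim L^p. \tag{2.8}$$

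We next bound $a_p$. The degrees in the inner layers of one copy sum to at most $3Lb^2+2bN=5N^2/L$. Moreover $\rho(x,x^*)\le3$ on the end layers, and $\rho(x,x^*)\le L+1$ on the others. Hence $\eta\lesssim1$.

Work in one copy, and let $f_i$ be the arithmetic mean of $f$ on $V_i$. Jensen's inequality gives
$$|f_{i+1}-f_i|^p\le b^{-2}\sum_{x\in V_i,\,y\in V_{i+1}}|f(x)-f(y)|^p,$$
so $|f_i-f_0|^p\le L^{p-1}b^{-2}S_p(f)$ for all $i$. For $x\in V_i$, let $V_j$ be a largest layer with $|j-i|\le1$. Then $d_x\le3|V_j|$, and therefore
$$d_x|f(x)-f_j|^p\le3\sum_{y\sim x}|f(x)-f(y)|^p.$$
Summing over $x$ and using $m\ge b^2$, we get
$$\int_{H^\pm}|f-f_0^\pm|^p\,d\mu\lesssim L^{p-1}b^{-2}S_p(f). \tag{2.9}$$
Since conditional expectation contracts $L^p(\mu)$, we may take $P\lesssim L^{p-1}b^{-2}=L^{-p}$.

Any vertex of $V_0^+$ is within distance $3$ of any vertex of $V_0^-$. Thus $|f_0^+-f_0^-|^p\le3^pS_p(f)$, and (2.9) allows $P'\lesssim1$. By Lemma 2.6,
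$$a_p\lesssim1. \tag{2.10}$$

*Proof of Theorem 2.2.* Since $\frac p{2p+1}+\frac pq=1$, Hölder's inequality and Lemmas 2.3 and 2.4 give
$$M_p\lesssim(a_pn^2)^{\frac p{2p+1}}\,a_p^{\frac{p+1}{2p+1}}=a_p\,n^{\frac{2p}{2p+1}}.$$
By Lemma 2.1, $\kappa_p/c_p\asymp M_p/a_p$, so this is the upper bound.

For the lower bound, we may assume that $n$ is large, because $\kappa_p\ge c_p$. Take Example 2.7 with the largest even $s$ such that $6s^{2p+1}\le n$. By (2.8) and (2.10), $\kappa_p/c_p\gtrsim s^{2p}\asymp n^{2p/(2p+1)}$. ∎

## 3. Perturbation and improved estimates

### 3.1. A barrier for comparison methods

Call a spanning subgraph $G'$ of $G$ a *thinning* if both conditions below hold:

1. Every vertex keeps at least half of its edges.
2. The non-oriented edges of $G$ can be replaced by random paths of length at most $2$ in $G'$, with the same endpoints, so that each edge of $G'$ lies on at most two of these paths in expectation.

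With primes referring to $G'$, a thinning satisfies
$$m/2\le m'\le m,\qquad \mu/2\le\mu'\le2\mu,\qquad\rho\le\rho'\le2\rho,\qquad S_p'\le S_p\le4S_p'.$$
It therefore changes the Cheeger, Poincaré and log-Sobolev constants by at most a universal factor.

**Theorem 3.1.** *For the Laplacian and the graph metric, every thinning satisfies $\kappa(G')\asymp\kappa(G)$ and $K(G')\asymp K(G)$. On the other hand, over graphs $G$ with at most $n$ vertices and their thinnings $G'$,*
$$\max\frac{c_{\rm I}(G')}{c_{\rm I}(G)}\asymp n^{2/3},\qquad\max\frac{c_{\rm G}(G')}{c_{\rm G}(G)}\asymp n^{4/5}.$$

*Proof.* Restricting $\ell$ to $G'$ can only increase distances, so $M_p\lesssim M_p'$. Conversely, given $\ell'$ on $G'$, put $\ell(\{x,y\})=\rho'_{\ell'}(x,y)$ on the edges of $G$. Then $\rho_\ell\ge\rho'_{\ell'}$ and $\sum\ell^p\le4\sum\ell'^{\,p}$, so $M_p'\lesssim M_p$. Lemma 2.1 gives the first assertion. By Theorem 2.2,
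$$c_p(G')\le\kappa_p(G')\lesssim\kappa_p(G)\lesssim n^{2p/(2p+1)}c_p(G).$$

For the lower bound, let $G$ be the graph of Example 2.7. Choose $U\subset V_0^+$ with $|U|=N/2$, and delete all edges inside $U$. Rerouting each deleted edge through a uniform vertex of $V_0^+\setminus U$ shows that this is a thinning.

Let $g=i-L/2$ on $V_i^\pm$; this function is $1$-Lipschitz. In $G$, the sum $\sum d_xg(x)$ vanishes on each copy, by symmetry. In $G'$ it still vanishes on $H^-$, while on $H^+$ it equals $|U|(|U|-1)L/2$. Hence
$$|{\rm Cov}_{\mu'}(1_{H^-},g)|=\mu'(H^-)\,\mu'(g)\gtrsim L.$$
Since $S_p'(1_{H^-})=2$, (2.1) gives $a_p'\gtrsim L^p$. Compare this with (2.10). ∎

**Corollary 3.2.** *Suppose that $\Phi(G)\ge c_p(G)$ for all connected graphs, and that $\Phi(G')\le C\,\Phi(G)$ for all thinnings. Then for every $n\ge2$, some graph with at most $n$ vertices satisfies $\Phi(G)\gtrsim C^{-1}n^{2p/(2p+1)}c_p(G)$.*

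*Proof.* Use $C\,\Phi(G)\ge\Phi(G')\ge c_p(G')$ and Theorem 3.1. ∎

The corollary also covers the estimate $c_{\rm G}\le\min(K,\kappa^2)$ of [14]. We now give two estimates to which it does not apply.

### 3.2. Generalized Cheeger isoperimetric inequality

In this subsection the reversible process and the metric are arbitrary. We allow random paths of bounded length that may contain circles. Let $N_e$ be the number of times $\gamma_{XY}$ crosses the oriented edge $e$, and define two measures of equal mass by
$$\alpha_e(x)=\mathbb E[N_e1_{X=x}],\qquad\beta_e(y)=\mathbb E[N_e1_{Y=y}].$$
The numerator in $\kappa$ is the cost of one particular coupling of $\alpha_e$ and $\beta_e$. Using the optimal coupling instead, we define
$$\hat\kappa=\inf_\gamma\max_{e\in E}\frac{W_1(\alpha_e,\beta_e)}{Q(e)}\le\kappa.$$

**Theorem 3.3.** *For every reversible nearest-neighbor process on $G$ and every metric, $c_{\rm I}\le\hat\kappa\lesssim c_{\rm I}\log n$. The factor $\log n$ is attained by the Laplacian on cubic expanders with the discrete metric.*

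We use the following theorem of Räcke [16]. There is a random tree $T$ with leaf set $V$, together with:

- a map from its nodes to $V$ that fixes the leaves;
- for each tree edge $\tau$, a simple path $P_\tau$ in $G$ joining the images of its ends,

such that
$$\mathbb E\sum_{\tau:\,e\in P_\tau}Q(\partial A_\tau)\lesssim Q(e)\log n\qquad\text{for all } e\in E^0. \tag{3.1}$$
Here $A_\tau$ is the set of leaves on one side of $\tau$, and $Q(\partial A)=\sum_{x\in A,\,y\notin A}Q(x,y)$.

*Proof of Theorem 3.3.* Expanding $f(Y)-f(X)$ along $\gamma_{XY}$ gives
$$2\,{\rm Cov}_\mu(f,g)=\sum_{e\in E}D_ef\cdot(\beta_e-\alpha_e)(g). \tag{3.2}$$
Hence $c_{\rm I}\le\hat\kappa$.

Now let $\gamma_{xy}$ be the concatenation of the paths $P_\tau$ along the route from $x$ to $y$ in $T$. Given $T$, each $\tau$ with $e\in P_\tau$ sends through the oriented edge $e$ the pairs in $A\times A^c$, where $A$ is one of its two sides. Its contribution to $(\alpha_e-\beta_e)(g)$ is ${\rm Cov}_\mu(1_A,g)$. For $1$-Lipschitz $g$, this is at most $c_{\rm I}Q(\partial A)$. So (3.1) gives $\hat\kappa\lesssim c_{\rm I}\log n$.

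Finally, consider a cubic expander with the discrete metric, so that $c_{\rm I}\lesssim1$. In (3.2), take $g=1_{\{x\}}$ and let $f$ be the graph distance from $x$, whose mean is $\gtrsim\log n$. We obtain $\sum_e|\beta_e(x)-\alpha_e(x)|\gtrsim\mu(x)\log n$. Summing over $x$ gives $\sum_eW_1(\alpha_e,\beta_e)\gtrsim\log n$. Since $\sum_eQ(e)=1$, it follows that $\hat\kappa\gtrsim\log n$. ∎

### 3.3. Transportation-information inequality

Return to the Laplacian and the graph metric. With the Markov kernel $R_t=(1-t\Delta)^{-1}$, put
$$W(t)=\max_xW_1(R_t(x,\cdot),\mu),\qquad\hat K=4\Big(\int_0^\infty W(t)\,\frac{dt}{\sqrt t}\Big)^2.$$

**Proposition 3.4.** *For the Laplacian and the graph metric, $c_{\rm G}\le\hat K\lesssim c_{\rm G}\log^3n$.*

The first inequality is a resolvent analogue of the exponential inequality of Peligrad, Utev and Wu [15]. We do not claim that the exponent $3$ is optimal.

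*Proof.* Let $g$ be $1$-Lipschitz with $\mu(g)=0$, and let $\mu(f^2)=1$. By the spectral theorem, $g=\int_0^\infty(1-R_t)R_tg\,dt/t$. Also $\|R_tg\|_\infty\le W(t)$. Cauchy–Schwarz under the symmetric law $\mu(x)R_t(x,y)$ gives
$$\|(1-R_t)f^2\|_1\le2\sqrt{2\langle f,(1-R_t)f\rangle_\mu}\le2\sqrt{2t\,\mathcal E(f,f)}.$$
Thus ${\rm Cov}_\mu(f^2,g)^2\le2\hat K\,\mathcal E(f,f)$, that is, $c_{\rm G}\le\hat K$.

Conversely, let $u>0$ be the density of $R_t(x,\cdot)$, and put $I=\mathcal E(\sqrt u,\sqrt u)$. We bound $I$ in three ways.

- Trivially, $I\le1$.
- Integrating $u-t\Delta u=1_{\{x\}}/\mu(x)$ against $\log u$ gives $4tI\le t\,\mathcal E(u,\log u)\le\log u(x)\le\log m$.
- Since ${\rm Var}_\mu(f)\le nS_2(f)$, the spectral gap is at least $n^{-3}$. Hence $I\le2\|u-1\|_2^2\le2n^8/t^2$.

Therefore $W(t)^2\lesssim c_{\rm G}\min(1,\ t^{-1}\log n,\ n^8t^{-2})$. Split the integral at $t=1$ and $t=n^8$ to conclude. ∎

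## 4. Trees and graphs with symmetry

### 4.1. Trees

Although $\kappa$ is exact on trees, $K$ is not.

**Theorem 4.1.** *For the Laplacian and the graph metric, the maximum of $K/c_{\rm G}$ over trees with at most $n$ vertices is $\asymp n^{1/4}$.*

*Proof. Upper bound.* Write $a=a_2$ and $L=\mathbb E\rho(X,Y)$. Fix $\ell$ with $\sum\ell^2=1$, and put $\delta^2=\mathbb E\rho_\ell(X,Y)^2$.

Let $\omega(e)$ be the smaller of the masses of the two sides of $e$. Then $\Omega:=\sum_{E^0}\omega\ge L/2$. There is a vertex $o$ such that each component $A$ of $G-o$ contains edges of total weight at most $\Omega/2$. Indeed, otherwise every vertex points towards a component of weight above $\Omega/2$. Two neighbors then point at each other, although their components are disjoint.

Every edge $e$ not contained in $A$ separates $A$ from a mass at least $\omega(e)$. So $\mathbb E\rho(Y,A)\ge L/4$. Apply (2.2) to $\rho_\ell(o,\cdot)1_A$ and sum over $A$ to get $L^2\delta^2\lesssim a$. Cauchy–Schwarz gives $\rho_\ell^2\le\rho$, so $\delta^2\le L$. As $L\ge1/2$, we conclude that
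$$L\delta\lesssim a^{1/2},\qquad\delta\lesssim a^{1/4}.$$

Let $f(x)=\mathbb E\rho_\ell(x,Y)$ and $g(x)=\mathbb E\rho(x,Y)$. Then $\mu(f^2)\le\delta^2$, $S_2(f)\le1$, and $g$ is $1$-Lipschitz with mean $L$. Use $\rho_\ell(x,y)\le f(x)+f(y)$, $\rho(x,y)\le g(x)+g(y)$ and (2.1):
$$\mathbb E[\rho\,\rho_\ell^2]\le4\,{\rm Cov}_\mu(f^2,g)+8L\mu(f^2)\le4\sqrt{2a}\,\delta+8L\delta^2\lesssim a^{3/4}.$$
Thus $M_2\lesssim Da^{3/4}$, where $D$ is the diameter.

To bound $D$, fix a longest path $x_0,\dots,x_D$, and let $\pi(x)$ be the index of its vertex nearest to $x$. Reversing the path if needed, assume that $\mu(\pi\le D/2)\ge1/2$. The function $h=(\pi-3D/4)_+$ satisfies
$$S_2(h)\le D,\qquad\mu(h^2)\gtrsim D^3/m,\qquad\mathbb E\rho(Y,\{h>0\})\ge D/8.$$
By (2.2), $D^4\lesssim am$. Since $m<2n$, we get $M_2\lesssim n^{1/4}a$.

*Lower bound.* Take two adjacent vertices $u,v$ and attach $s^4$ leaves to each. Attach also $s^2$ paths of length $s$ to $v$. Then $4s^4\le m\le8s^4$, and $\mu(u),\mu(v)\ge1/8$. Taking for $\ell$ the indicator of $\{u,v\}$ gives
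$$M_2\gtrsim\mu(u)\,s^2\cdot s^3/m\gtrsim s.$$

It remains to show that $a\lesssim1$. Let $g$ be $1$-Lipschitz with $\mu(g)=0$, and let $\mu(f^2)=1$. Since $\mathbb E\rho(v,Y)\le3$, we have $|g(v)|\le3$ and $\mu(|g|)\le6$. Orient the edges away from $v$, and let $T_e$ be the subtree beyond $e$. Then
$${\rm Cov}_\mu(f^2,g)=\sum_eD_e(f^2)\,\mu(g1_{T_e}).$$
The edge $(v,u)$ contributes $O(S_2(f)^{1/2})$, because $f(u)^2,f(v)^2\le8$. For every other edge, $|\mu(g1_{T_e})|\lesssim s^2/m$. By (2.4), these edges together contribute $O(s^2m^{-1/2}S_2(f)^{1/2})=O(S_2(f)^{1/2})$. Hence $a\lesssim1$, and $K/c_{\rm G}\gtrsim s\asymp n^{1/4}$. ∎

### 4.2. Graphs with symmetry

Put $\theta=c_p^{1/p}$, and let $D$ be the diameter. Fix a vertex $o$ with $\mathbb E\rho(o,Y)\ge D/2$; one of the two ends of a diameter has this property. By (2.3), $D\lesssim\theta$. The following lemma comes from ball growing, as in [11].

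**Lemma 4.2.** *Suppose that $\sum_{e\in E^0:\,e\ni x}\ell(e)^p\le2d_x$ for all $x$. Then for every $R>0$,*
$$R\ \mathbb E\rho\big(Y,B_\ell(o,2R)\big)\lesssim\theta\,\log\frac2{\mu(B_\ell(o,R))}.$$

*Proof.* Write $B_r=B_\ell(o,r)$, and let $h=R/\lceil\log_2(2/\mu(B_R))\rceil$. Some $r\in\{R,R+h,\dots,2R-h\}$ satisfies $\mu(B_{r+h})\le2\mu(B_r)$. The function $f=(r+h-\rho_\ell(o,\cdot))_+$ vanishes outside $B_{2R}$. It satisfies $\mu(f^p)\ge h^p\mu(B_r)$ and $S_p(f)\le4m\,\mu(B_r)$. Apply (2.2). ∎

With $\ell\equiv1$ and $R=D/8$, the lemma gives, on any graph,
$$D^2\lesssim\theta\,\log\frac2{\mu(B(o,D/8))}. \tag{4.1}$$

#### 4.2.1. Edge-transitive graphs

**Theorem 4.3.** *For the Laplacian and the graph metric, over connected edge-transitive graphs with at most $n$ vertices, $\max\kappa/c_{\rm I}\asymp\log n$ and $\max K/c_{\rm G}\asymp\log^2n$. The same holds over distance-transitive graphs.*

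*Proof.* An invariant $\ell$ is constant, so Lemma 2.1 gives $\kappa_p\asymp\mathbb E\rho(X,Y)^{2p}\le D^{2p}$. By (4.1), $D^{2p}\lesssim c_p\log^pn$.

For the lower bound take the cube $\{0,1\}^k$, which is distance-transitive and has $\kappa_p\gtrsim k^{2p}$. Reveal the coordinates one at a time. The martingale increments of a $1$-Lipschitz $g$ are bounded by $1/2$. The $i$-th increment of $f$ has $L^1$ norm at most $\frac12\mathbb E|f(X)-f(X^i)|$, where $X^i$ is $X$ with its $i$-th coordinate flipped. Summing over $i$ gives $|{\rm Cov}_\mu(f,g)|\le kS_1(f)/(2m)$. So $c_{\rm I}\le k/2$, and (2.4) gives $c_{\rm G}\le c_{\rm I}^2\le k^2/4$. ∎

#### 4.2.2. Vertex-transitive graphs

Averaging paths over the automorphism group is a classical device; see Babai and Szegedy [1] and [14, Corollary 4.7]. For $c_{\rm I}$ and $c_{\rm G}$, even the best paths can lose a power of $n$.

**Theorem 4.4.** *For the Laplacian and the graph metric, over connected vertex-transitive graphs with at most $n$ vertices, $\max\kappa/c_{\rm I}\asymp n^{1/3}$ and $\max K/c_{\rm G}\asymp n^{2/5}$.*

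*Proof. Upper bound.* Let $k$ be the degree. Take the invariant maximizer $\ell$ of Lemma 2.1, rescaled so that $\sum\ell^p=m$. Then $\sum_{e\ni x}\ell(e)^p=2k$ at each vertex. In particular $\ell^p\le2k$, and at least $k/2$ edges at each vertex have $\ell\le4$. Let $\delta$ be the diameter of $\rho_\ell$. Since $\kappa_p\le(D\delta)^p$, it suffices to prove
$$D\delta\lesssim\theta\,n^{1/(2p+1)}. \tag{4.2}$$

If $\delta<128$, this follows from $D\lesssim\theta$. If $B_\ell(o,\delta/32)\subset B(o,D/4)$, Lemma 4.2 with $R=\delta/64$ gives $D\delta\lesssim\theta\log n$. We may therefore exclude both cases.

The vertices at positions $0,3,6,\dots$ along a geodesic of length $D$ from $o$ have disjoint neighborhoods. Thus $\tau:=3n/(kD)\ge1$, and $\mu(B(o,D/8))\gtrsim1/\tau$ when $D\ge16$. Put $\lambda=\log(2\tau)$. Using (4.1) when $D\ge16$ and $D\lesssim\theta$ otherwise, we get
$$D^2\lesssim\theta\lambda. \tag{4.3}$$

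Some $\ell$-shortest path from $o$ stays in $B_\ell(o,\delta/32)$ and leaves $B(o,D/4)$. Select on it one vertex at each of the graph distances $0,3,6,\dots$ from $o$. This gives at least $D/12$ vertices with disjoint neighborhoods. Each has at least $k/2$ neighbors in $B_\ell(o,\delta/16)$. Hence $\mu(B_\ell(o,\delta/16))\gtrsim1/\tau$.

On the other hand, two $\ell$-balls of radius $\delta/4$ can be chosen disjoint, so transitivity gives $\mu(B_\ell(o,\delta/4))\le1/2$. Since $\ell^p\le2k$, it follows that
$$\mathbb E\rho\big(Y,B_\ell(o,\delta/8)\big)\gtrsim\max(1,\delta k^{-1/p}).$$
Lemma 4.2 with $R=\delta/16$ now gives $\delta\lesssim\theta\lambda$ and $\delta^2\lesssim\theta\lambda k^{1/p}$. Combining these with (4.3),
$$\frac{D\delta}\theta\lesssim\lambda\min\big(D,k^{1/(2p)}\big)\le\lambda\,(Dk)^{\frac1{2p+1}}=\log(2\tau)\Big(\frac{3n}\tau\Big)^{\frac1{2p+1}}\lesssim n^{\frac1{2p+1}}.$$
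This proves (4.2).

*Lower bound.* Modify Example 2.7 as follows. Index the layers cyclically by $\mathbb Z/L\mathbb Z$, with $L\ge4$. Give every layer $b=L^{2p}$ vertices, and include all $Lb$ rungs. The resulting graph is vertex-transitive and has $2L^{2p+1}$ vertices.

The proof of (2.9) is unchanged, so we may take $P\lesssim L^{p-1}b^{-2}$. By Jensen's inequality over the rungs, the means of $f$ on the two copies differ by at most $(S_p(f)/(Lb))^{1/p}$. So we may take $P'\lesssim P+1/(Lb)$. As $\eta=1$, Lemma 2.6 gives
$$a_p\lesssim\frac{L^{2p-1}}{b^2}+\frac1{Lb}=\frac2{Lb}.$$
Taking $\ell^p=1/(Lb)$ on the rungs and $\ell=0$ elsewhere gives $M_p\gtrsim L^p/(Lb)$. Hence $\kappa_p/c_p\gtrsim L^p\asymp n^{p/(2p+1)}$. ∎
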